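# ON THE STEP SIZE THRESHOLD FOR FINITE IDENTIFICATION BY SHRINKAGE WITH A NONMONOTONE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first stage, NMLS, of the active set algorithm FPC_AS backtracks along the segment from the current point to its shrinkage point. A shortened step discards the zeros produced by shrinkage. We ask how large the shrinkage step $\lambda$ can be before the iterates may fail to become sparse. The known guarantee is $\lambda L\le 2(1-\sigma)$, where $L$ is the Lipschitz constant of the gradient and $\sigma$ is the Armijo parameter. For an explicit range of line search parameters, we prove that NMLS identifies the strictly active components in finitely many steps, on every solvable convex problem and for all steps in $[\lambda_m,\lambda_M]$, if and only if $\lambda_ML<\Lambda$, where $\Lambda$ is the largest root of a cubic. No nondegeneracy is needed. For step halving, averaging weight $0.85$ and $\sigma=10^{-3}$, we have $\Lambda\approx3.861$. For constant steps and small $\sigma$, we also find the threshold of each individual problem at a nondegenerate solution satisfying second-order sufficiency. Finally, we give a strongly convex piecewise quadratic problem on which Barzilai–Borwein steps never produce a zero, for an open set of initial data.

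**Key words.** $\ell_1$-minimization, shrinkage, nonmonotone line search, active set identification

**AMS subject classifications.** 65K05, 90C25, 90C30

## 1. Introduction.

We study the identification of zero components in the problem

$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+R(x),\qquad R(x):=\mu\|x\|_1, \tag{1.1}$$

where $\mu>0$ and $g:=\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$. For a stationary point $x^*$, let $\mathcal I(x^*)$ be its support, let $\mathcal A(x^*)$ be the complement, and let

$$\mathcal A_\pm(x^*):=\{i\in\mathcal A(x^*) : |g_i(x^*)|<\mu\}$$

be the set of strictly active indices. The point is *nondegenerate* if $\mathcal A_\pm(x^*)=\mathcal A(x^*)$. A sequence $x^k\to x^*$ *identifies the active set* if $x_i^k=0$ for all $i\in\mathcal A_\pm(x^*)$ and all large $k$.

The algorithm FPC_AS [16] estimates the support by a method called NMLS, which combines the shrinkage direction with the averaged nonmonotone line search of Zhang and Hager [18]. Wen, Yin, Zhang and Goldfarb [17] proved that the shrinkage points of NMLS identify the active set. For the iterates they obtained an alternative: the strictly active components either vanish after finitely many steps or tend to zero q-linearly [17, Corollary 4.13]. The first case holds if $\lambda L\le2(1-\sigma)$, since the method then never backtracks [17, Remark 4.19]. They did not decide in general whether the least-norm subgradient $g_\Omega(x^k)$ of $\psi$ tends to zero. We determine the step size at which the second case begins to occur.

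Finite identification is well understood when each iterate is itself a projected or proximal point [2, 3, 6]. For shrinkage without a line search, it is proved for steps below $2/L$ in [5], extended to partly smooth regularizers in [10], and quantified in [12]. Less is known for searches along a segment. The strictly active components are $O(\|x^k-x^*\|^2)$; see [4] and [17, Lemma 4.16]. Lee [8, Theorems 1 and 2] proves identification at iterations where the unit step is accepted. Zhou and Dai [19] redesign the search so that backtracking can preserve zeros. We leave the search unchanged and prove that it must accept the unit step repeatedly, in a range extending well beyond $2/L$.

There are four results. Numerical values refer to the backtracking factor $\rho=1/2$, the averaging weight $\eta=0.85$ and $\sigma=10^{-3}$, for which the bound in [17] is $1.998$.

1. For any $f$ as above, convergent runs identify the active set if $\lambda_ML<\Lambda_0\approx3.17$ (Theorem 4.2).
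2. For convex $f$, and parameters satisfying Condition 4.3, the exact worst-case threshold is $\Lambda\approx3.861$ (Theorem 4.5). This is the main result. Below $\Lambda$, the number of consecutive shortened steps is bounded independently of the problem. At or above $\Lambda$, identification can fail for least squares with orthogonal columns.
3. For constant steps, all $\rho,\eta\in(0,1)$ and small $\sigma$, we find the threshold at each nondegenerate solution near which $f$ is $C^2$ and at which the reduced Hessian is positive definite (Theorem 4.9).
4. Lipschitz continuity of $g$ and strong convexity do not ensure identification with either Barzilai–Borwein formula, and the exponent $2$ in [17, Lemma 4.16] cannot be increased (Theorem 4.10).

Section 2 collects estimates for one shrinkage step, and section 3 states the algorithm. The four results are proved in subsections 4.1–4.4.

## 2. Properties of a shrinkage step.

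Let $\mathcal S(y,\nu):=\operatorname{sgn}(y)\odot\max\{|y|-\nu,0\}$. Given $x$ and $\lambda>0$, write $g=g(x)$ and

$$x^+:=\mathcal S(x-\lambda g,\mu\lambda),\qquad d:=x^+-x,\qquad \Delta:=g^\top d+R(x^+)-R(x).$$

We also use

$$G:=-d/\lambda,\qquad v:=G-g,\qquad e:=R(x)-R(x^+)-v^\top(x-x^+),$$

$$N:=\frac{\|G\|^2}{2L},\qquad M:=N+\frac{e}{\lambda L}.$$

For $\sigma\in(0,1)$, put

$$\gamma:=2(1-\sigma),\qquad U(t):=t(t-\gamma),\qquad r(h):=\max\{1-h,(1-h)^2\}.$$

**LEMMA 2.1.** *Let $d\ne0$, $\alpha\in(0,1]$, $h:=\alpha\lambda L$ and $x':=x+\alpha d$.*

**P1.** *$v\in\partial R(x^+)$, $e\ge0$ and $\Delta=-\lambda\|G\|^2-e$.*

**P2.** *$\psi(x)-\psi(x')\ge h(2-h)N$, and $\psi(x')-\psi(x)-\sigma\alpha\Delta\le U(h)N-(1-\sigma)\alpha e$.*

**P3.** *$\lambda LM=\max_y\{R(x)-R(y)-g^\top(y-x)-\|y-x\|^2/(2\lambda)\}$.*

**P4.** *If $f$ is convex and $x^*$ solves (1.1), then $\|x'-x^*\|^2\le\|x-x^*\|^2+2\lambda|\Delta|$.*

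**P5.** *Let $f$ be convex and $h<2$, and let $M'$ be the value of $M$ at $x'$ for a step $\lambda'>0$. There is $\theta\in[0,1]$ such that*

$$\begin{aligned}\psi(x)-\psi(x')&\ge(1-\theta)\,h(2-h)N+2\theta hN+\alpha e,\\ M'&\le(1-\theta)\,r(h)N+\theta N+\frac{(1-\alpha)e}{\lambda'L}.\end{aligned}$$

Properties **P1**–**P4** are standard estimates; compare [15]. By **P3**, $M$ is a multiple of the stationarity measure in the proximal Polyak–Łojasiewicz inequality of [7]. Property **P5** says that a step which reduces $M$ only a little must reduce $\psi$ substantially. Its smooth part is in the spirit of the tight descent lemmas of [13, 14]. The proofs are in Appendix A.

## 3. The shrinkage algorithm.

We use the first stage of [17, Algorithm 1] with initial trial step $1$. With a smaller initial trial step, the shrinkage point would never be accepted.

> **Algorithm NMLS.** Choose $x^0$, $\sigma,\eta,\rho\in(0,1)$ and $0<\lambda_m\le\lambda_M$. Set $C_0=\psi(x^0)$ and $Q_0=1$. For $k=0,1,\dots$:
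>
> 1. Choose $\lambda^k\in[\lambda_m,\lambda_M]$ and compute $x^{k+}$, $d^k$ and $\Delta^k$. Stop if $d^k=0$.
> 2. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
> $$\psi(x^k+\alpha d^k)\le C_k+\sigma\alpha\Delta^k. \tag{3.1}$$
> 3. Set $x^{k+1}=x^k+\alpha_kd^k$, $Q_{k+1}=\eta Q_k+1$ and $C_{k+1}=(\eta Q_kC_k+\psi(x^{k+1}))/Q_{k+1}$.

A run that stops has reached a stationary point, so we consider infinite runs. The quantities of section 2 at $(x^k,\lambda^k)$ carry the index $k$. Step $k$ is *full* if $\alpha_k=1$ and *shortened* otherwise. We write $\psi_k:=\psi(x^k)$ and call $s_k:=C_k-\psi_k$ the *slack*. The update of $C_k$ gives

$$s_{k+1}=\eta_k(s_k+\psi_k-\psi_{k+1}),\qquad \eta_k:=1-1/Q_{k+1}\uparrow\eta. \tag{3.2}$$

**LEMMA 3.1.** *The algorithm is well defined, and $s_k>0$ for $k\ge1$. If $\{\psi_k\}$ is bounded below, then $s_k\to0$, $G^k\to0$ and every accumulation point is stationary. If $f$ is convex and (1.1) has a solution, then $\{x^k\}$ converges to a solution.*

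*Proof.* The first part follows [17, 18]. If $s_k\ge0$, then by **P2** every $\alpha\le1$ with $\alpha\lambda^kL\le\gamma$ satisfies (3.1). Hence $\alpha_k\ge\min\{1,\rho\gamma/(\lambda_ML)\}$ and $s_{k+1}=\eta_k(C_k-\psi_{k+1})>0$. Moreover,

$$C_k-C_{k+1}\ge(1-\eta)(C_k-\psi_{k+1})\ge(1-\eta)\sigma\alpha_k|\Delta^k|.$$

If $\{\psi_k\}$ is bounded below, summation gives $s_k\to0$ and $\sum|\Delta^k|<\infty$. By **P1**, $G^k\to0$, and accumulation points are stationary because $\partial R$ has a closed graph.

In the convex case, **P4** now shows that $\|x^k-x^*\|$ converges for every solution $x^*$. Thus an accumulation point exists, is a solution, and is the limit. □

## 4. Identification analysis.

We first relate identification to full steps. The set $\mathcal E$ below is the analogue of the exposed face in [2].

**LEMMA 4.1.** *Let $x^k\to x^*$ and $\mathcal E:=\{x:-g(x^*)\in\partial R(x)\}$. There is $\bar k$ such that $x^{k+}\in\mathcal E$ for all $k\ge\bar k$. If some step $k\ge\bar k$ is full, then all later iterates lie in $\mathcal E$, the active set is identified, and $g_\Omega(x^k)\to0$.*

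*Proof.* By Lemma 3.1, $v^k\to-g(x^*)$. If $x_i^{k+}\ne0$, then $v_i^k=\mu\operatorname{sgn}(x_i^{k+})$. For large $k$ this forces $-g_i(x^*)=\mu\operatorname{sgn}(x_i^{k+})$, so $x^{k+}\in\mathcal E$. The set $\mathcal E$ is a product of half-lines and copies of $\{0\}$. It is therefore convex, and the iterates remain in it after a full step. Every $x\in\mathcal E$ vanishes on $\mathcal A_\pm(x^*)$ and satisfies $\|g_\Omega(x)\|\le\|g(x)-g(x^*)\|$. □

### 4.1. Identification without convexity.

A rejected step bounds the slack from above, while the shorter step that replaces it adds to the slack. Comparing the two effects already improves the bound $\gamma$.

**THEOREM 4.2.** *Suppose that*

$$\lambda_ML<\Lambda_0:=\frac{(1-\eta)\gamma+2\eta\rho}{1-\eta+\eta\rho^2}.$$

*If $\{\psi_k\}$ is bounded below, infinitely many steps are full. In particular, every convergent run identifies the active set and satisfies $g_\Omega(x^k)\to0$.*

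*Proof.* The number $\Lambda_0$ is a weighted mean of $\gamma$ and $2/\rho$, so $\gamma<\Lambda_0<2/\rho$. Let step $k$ be shortened, and put $t:=\alpha_k\lambda^kL/\rho\le\lambda_ML$. Since $\alpha_k/\rho$ was rejected, **P2** gives $s_k<U(t)N_k$, and hence $t>\gamma$. It also gives $\psi_k-\psi_{k+1}\ge\rho t(2-\rho t)N_k$. By (3.2),

$$s_{k+1}\ge\eta_k\Big(1+\frac{\rho(2-\rho t)}{t-\gamma}\Big)s_k.$$

The expression in parentheses decreases in $t$ and equals $1/\eta$ at $t=\Lambda_0$. If all late steps were shortened, $s_k$ would eventually grow geometrically, contrary to Lemma 3.1. The last assertion follows from Lemma 4.1. □

### 4.2. The threshold for convex problems.

Define

$$p(t):=(t-\gamma)\big((\rho t-1)^2-\eta\big)-\eta\rho(2-\rho t),\qquad t_0:=\max\{\gamma,(1+\sqrt\eta)/\rho\}. \tag{4.1}$$

The cubic $p$ is strictly increasing on $[t_0,\infty)$, and $p(t_0)<0<p(2/\rho)$. Its largest root $\Lambda$ thus lies in $(t_0,2/\rho)$.

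**CONDITION 4.3.** *The line search parameters satisfy*

$$\rho\ge\frac13,\qquad \eta\ge\frac{1-\rho}{1-\rho+\rho^2},\qquad \rho\Lambda<\gamma.$$

For fixed $\rho$ and $\eta$, the last inequality holds for all small $\sigma$, since $\rho\Lambda<2$ also at $\sigma=0$. For $\rho=1/2$, the second inequality reads $\eta\ge2/3$. The values used in the introduction satisfy all three.

The next lemma provides one inequality for each of the three terms in **P5**.

**LEMMA 4.4.** *Suppose that Condition 4.3 holds. Let $t,t'\in[\gamma,\Lambda)$, $h=\rho t$ and $0\le u\le\min\{U(t),U(t')\}$. Then*

$$\eta\big(u+h(2-h)\big)>u\,r(h),\qquad \eta(u+2h)>u,\qquad \eta\Big(\frac ut+\rho\Big)>u\,\frac{1-\rho}{t'}. \tag{4.2}$$

*Proof.* 1) Condition 4.3 gives $t<\gamma/\rho$ and $(1-\eta)(1-\rho)\le\eta\rho^2$. Therefore

$$(1-\eta)u\le(1-\eta)t(t-\gamma)<2t(1-\eta)(1-\rho)/\rho\le2\eta h,$$

which is the second inequality.

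2) If $h<1$, the first inequality follows from the second, because $u+h(2-h)\ge(1-h)(u+2h)$. If $h\ge1$ and $(h-1)^2\le\eta$, it is immediate. In the remaining case $t\in[t_0,\Lambda)$, so $p(t)<0$ and

$$u\big((h-1)^2-\eta\big)\le U(t)\big((h-1)^2-\eta\big)<\eta h(2-h).$$

3) We must show that $u\big((1-\rho)/t'-\eta/t\big)<\eta\rho$, and may assume that the left side is positive. Put $\tau:=\min\{t,t'\}$, $y:=\tau/\gamma-1$ and $b:=1-\rho-\eta\rho$. Using $u\le U(\tau)$ and $1/t>\rho/\gamma$, we bound the left side by

$$(\tau-\gamma)(1-\rho-\eta\rho\tau/\gamma)=\gamma y(b-\eta\rho y)\le\frac{\max\{b,0\}^2}{2\eta\rho}.$$

Condition 4.3 gives $b\le\eta(1-\rho)^2\le\frac43\eta\rho$. The last bound is therefore at most $\frac89\eta\rho$. □

**THEOREM 4.5.** *(Exact threshold) Suppose that Condition 4.3 holds.*

1. *Let $\lambda_ML<\Lambda$. There is an integer $\ell$, depending only on $\sigma,\eta,\rho$ and $\lambda_ML$, such that for every convex $f$, every $x^0$ and all $\lambda^k\in[\lambda_m,\lambda_M]$, any $\ell$ consecutive steps include a full step. If (1.1) has a solution, the iterates converge to a solution, identify its active set, and satisfy $g_\Omega(x^k)\to0$.*
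2. *Let $\lambda_ML\ge\Lambda$. There are a function $f(x)=\frac a2\|x-b\|^2$ on $\mathbb R^2$, with $0<a\le L$, and a nonempty open set of starting points with the following property. For $\lambda^k\equiv\lambda_M$, the iterates converge to the nondegenerate solution $(1,0)$, but $x_2^k>0$ for all $k$ and $\|g_\Omega(x^k)\|\to\mu$.*

*Proof.* 1) Put $T:=\lambda_ML$, $t_k:=\lambda^kL$ and

$$u_k:=s_k/M_k.$$

If $T\le\gamma$, all steps are full, so assume $T>\gamma$. Since $\rho t_k<\gamma$, we have $\alpha_k\in\{1,\rho\}$. At a shortened step, **P2** gives $s_k<U(t_k)N_k$, and so

$$t_k>\gamma,\qquad 0\le u_k<U(t_k)\le U(T). \tag{4.3}$$

We show that $u_k$ increases by a fixed amount along consecutive shortened steps.

The triples $(t,t',u)$ of Lemma 4.4 with $t,t'\le T$ form a compact set. Hence there is $\epsilon>0$ such that, on this set, (4.2) remains true when $\eta$ is replaced by $\eta-\epsilon$ on the left sides and $u$ by $u+\epsilon$ on the right sides. Choose $k_0$ with $\eta_{k_0}\ge\eta-\epsilon$. Both $\epsilon$ and $k_0$ depend only on $\sigma,\eta,\rho,T$.

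Suppose that steps $k\ge k_0$ and $k+1$ are shortened. Let $u:=\min\{u_k,U(t_{k+1})\}$ and $h:=\rho t_k$. Then $s_k\ge u(N_k+e_k/t_k)$. From (3.2), **P5** and the strengthened form of (4.2),

$$\begin{aligned}s_{k+1}&\ge\eta_k\Big[(1-\theta)N_k\big(u+h(2-h)\big)+\theta N_k(u+2h)+e_k\Big(\frac u{t_k}+\rho\Big)\Big]\\ &\ge(u+\epsilon)\Big[(1-\theta)N_k\,r(h)+\theta N_k+e_k\frac{1-\rho}{t_{k+1}}\Big]\\ &\ge(u+\epsilon)M_{k+1}.\end{aligned}$$

Thus $u_{k+1}\ge u+\epsilon$. By (4.3), $u_{k+1}<U(t_{k+1})$, so $u=u_k$ and

$$u_{k+1}\ge u_k+\epsilon.$$

In view of (4.3), we can take $\ell=k_0+\lceil U(T)/\epsilon\rceil+1$. Lemmas 3.1 and 4.1 give the remaining assertions.

2) Let $a:=\Lambda/\lambda_M$ and $b:=(1+\mu/a,0)$. The solution is $x^*=(1,0)$, and $g_2(x^*)=0$. Consider $x=(1+z,w)$ with $\Lambda|z|<1$ and $0<aw<\mu$. Then $x^+=(1+(1-\Lambda)z,\,0)$ and

$$\psi(x)-\psi(x^*)=\Phi+W,\qquad \Phi:=az^2/2,\qquad W:=\mu w+aw^2/2.$$

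The step $\rho$ satisfies (3.1), by **P2** applied with Lipschitz constant $a$. By **P1**, $-\Delta\ge2\Lambda\Phi$, so

$$\psi(x^+)-\psi(x^*)-\sigma\Delta\ge\big((1-\Lambda)^2+2\sigma\Lambda\big)\Phi=(1+U(\Lambda))\Phi. \tag{4.4}$$

Let $q:=\rho\Lambda-1\in(\sqrt\eta,1)$. The equation $p(\Lambda)=0$ is equivalent to

$$1+U(\Lambda)=\frac{(1-\eta)q^2}{q^2-\eta}.$$

Condition 4.3 implies $\eta>1-\rho$. Choose any $x^0$ in the above region with

$$\frac{W_0}{\eta+\rho-1}<\frac{(1-q^2)\Phi_0}{q^2-\eta}.$$

These points form a nonempty open set.

Suppose that $\alpha_j=\rho$ for all $j<k$. For $j\le k$ we then have $z_j=(-q)^jz_0$ and $w_j=(1-\rho)^jw_0$. Thus $x^j$ stays in the region, $\Phi_j=q^{2j}\Phi_0$ and $W_j\le(1-\rho)^jW_0$. Since $Q_kC_k=\sum_{j\le k}\eta^{k-j}\psi_j$ and $Q_k=(1-\eta^{k+1})/(1-\eta)$, summing geometric series gives

$$Q_k\big[(1+U(\Lambda))\Phi_k-(C_k-\psi(x^*))\big]\ge\eta^{k+1}\Big[\frac{(1-q^{2k+2})\Phi_0}{q^2-\eta}-\frac{W_0}{\eta+\rho-1}\Big]>0.$$

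By (4.4), the full step is rejected, and $\alpha_k=\rho$. Induction shows that $x^k\to x^*$ with $w_k>0$ for all $k$. Finally, $g_\Omega(x^k)=(az_k,\mu+aw_k)\to(0,\mu)$. □

**REMARK 4.6.** In part 1, the iterates enter $\mathcal E$ at most $\ell$ steps after the shrinkage points have settled in it. The proof of the bound $\ell$ uses only the convexity of $R$. It holds unchanged for any proper closed convex regularizer, with shrinkage replaced by the proximal map and $x^0\in\operatorname{dom}R$. This includes gradient projection with the search (3.1).

### 4.3. The threshold at a given solution.

We now fix the problem and use a constant step. Condition 4.3 is not imposed.

**ASSUMPTION 4.7.** *The stationary point $x^*$ is nondegenerate, and $\mathcal I:=\mathcal I(x^*)$ and $\mathcal A:=\mathcal A(x^*)$ are nonempty. The function $f$ is $C^2$ near $x^*$, and $H:=\nabla^2_{\mathcal I\mathcal I}f(x^*)$ is positive definite.*

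We need a form of the classical Poincaré–Perron theorem on perturbed linear recurrences.

**LEMMA 4.8.** *Let $B$ be symmetric, $z^k\neq0$ and $z^{k+1}=Bz^k+o(\|z^k\|)$. There is $q\ge0$ such that the component of $z^k$ orthogonal to $\ker(B^2-q^2I)$ is $o(\|z^k\|)$. In particular, $\|z^{k+1}\|/\|z^k\|\to q$.*

*Proof.* Let $q_1<q_2$ be consecutive moduli of eigenvalues. Let $a_k$ and $b_k$ be the norms of the components of $z^k$ belonging to moduli at least $q_2$ and at most $q_1$, respectively. Then

$$a_{k+1}\ge q_2a_k-o(a_k+b_k),\qquad b_{k+1}\le q_1b_k+o(a_k+b_k).$$

Unless $b_k/a_k\to\infty$, there is $m>0$ with $b_k/a_k\le m$ for arbitrarily large $k$. At such indices, $b_{k+1}/a_{k+1}\le(q_1/q_2)\,b_k/a_k+o(1)$. The bound $m$ therefore persists, and $b_k/a_k\to0$. So at every gap either $a_k=o(b_k)$ or $b_k=o(a_k)$. Take for $q$ the smallest modulus such that the components of larger modulus are $o(\|z^k\|)$. □

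Define

$$\Lambda_*:=\max\Big\{\Lambda,\ \frac{1+\sqrt{1-\rho}}{\rho}\Big\}.$$

If $\eta\ge1-\rho$, then $\Lambda_*=\Lambda$. For $\rho=1/2$ and small $\eta$, that is, for a nearly monotone search, $\Lambda_*=2+\sqrt2$. For all $\rho,\eta\in(0,1)$, the inequality $\rho\Lambda_*<\gamma$ holds when $\sigma$ is small.

**THEOREM 4.9.** *Suppose that Assumption 4.7 holds and $\rho\Lambda_*<\gamma$. Let $\lambda^k\equiv\lambda$ and $t:=\lambda\|H\|_2$.*

1. *If $t<\Lambda_*$, every run converging to $x^*$ identifies the active set.*
2. *For all but finitely many $t\in(\Lambda_*,\gamma/\rho)$, there are starting points arbitrarily close to $x^*$ for which $x^k\to x^*$ and no iterate has a zero component.*

*Proof.* We begin with local expansions. Write $z:=x_{\mathcal I}-x^*_{\mathcal I}$, $w:=x_{\mathcal A}$ and

$$\Phi:=\tfrac12z^\top Hz,\qquad W:=g_{\mathcal A}(x^*)^\top w+\mu\|w\|_1\ge0,\qquad B:=I-\rho\lambda H.$$

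Near $x^*$ we have $d_{\mathcal I}=-\lambda(g_{\mathcal I}(x)-g_{\mathcal I}(x^*))$ and $d_{\mathcal A}=-w$. A step of length $\rho$ is thus the map

$$z'=Bz+\varphi(z,w),\qquad w'=(1-\rho)w,\qquad \|\varphi(z,w)\|\le o(\|z\|)+\rho\lambda L\|w\|. \tag{4.5}$$

If $z\to0$ and $w=O(\|z\|^2)$, Taylor's theorem gives

$$\psi(x)-\psi(x^*)=\Phi+W+o(\Phi),\qquad \Delta=-\lambda\|Hz\|^2-W+o(\Phi).$$

Consequently, for $\alpha\in\{1,\rho\}$,

$$\psi(x+\alpha d)-\psi(x)-\sigma\alpha\Delta=\tfrac12z^\top H\,U(\alpha\lambda H)z-(1-\sigma)\alpha W+o(\Phi). \tag{4.6}$$

In both parts $\rho t<\gamma$, so $U(\rho\lambda H)$ is negative definite and $\|B\|_2<1$. Hence the step $\rho$ satisfies (3.1) at such points once $z$ is small.

Along a sequence of such steps to which Lemma 4.8 applies, $\Phi_{k+1}=(q^2+o(1))\Phi_k$. With $u_k:=s_k/\Phi_k$, equation (3.2) becomes

$$(q^2+o(1))\,u_{k+1}=\eta_k\big(u_k+1-q^2+\rho W_k/\Phi_k+o(1)\big). \tag{4.7}$$

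1) Suppose that a run converging to $x^*$ does not identify the active set. By Lemma 4.1, all late steps are shortened and $w^k\neq0$ for all large $k$. Then **P2** gives $e_k=O(N_k)$. Since $v^k\to-g(x^*)$, nondegeneracy gives $\|w^k\|=O(e_k)$. As $N_k=O(\|z^k\|^2+\|w^k\|^2)$, we obtain $w^k=O(\|z^k\|^2)$ and $z^k\ne0$.

Thus $\alpha_k=\rho$ for large $k$, and Lemma 4.8 applies with some $q<1$. From $(1-\rho)^k=O(\|z^k\|^2)$ we get $q^2\ge1-\rho$.

Among the eigenvalues $\tau$ of $\lambda H$ with $|1-\rho\tau|=q$, choose one maximizing $U(\tau)$. Since the full step is rejected, (4.6) gives $u_k\le U(\tau)+o(1)$. By (4.7), $u:=\liminf u_k$ satisfies $q^2u\ge\eta(u+1-q^2)$. Hence $q^2>\eta$ and

$$U(\tau)\ge\frac{\eta(1-q^2)}{q^2-\eta}>0. \tag{4.8}$$

It follows that $\tau>\gamma>\rho\Lambda_*>1$. If $\rho\tau\le1$, then $q^2\le q=1-\rho\tau<1-\rho$, which is false. Therefore $\tau=(1+q)/\rho$. This gives $\tau>t_0$ and $\tau\ge(1+\sqrt{1-\rho})/\rho$, while (4.8) says that $p(\tau)\ge0$. We conclude that $t\ge\tau\ge\Lambda_*$, a contradiction.

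2) Put $q:=\rho t-1$, so that $\max\{\eta,1-\rho\}<q^2<1$. We exclude the finitely many $t$ for which $+q$ is an eigenvalue of $B$. Split $z=(a,b,c)$ into its components for the eigenvalue $-q$, for moduli below $q$, and for moduli above $q$. We first construct an orbit of (4.5) on which $a$ dominates.

Choose $\epsilon>0$ so that $6\epsilon$ is less than the distance from $q$ to $1$, to $1-\rho$, and to every other eigenvalue modulus. Take $a^0\neq0$ small and $b^0=0$. Take $w^0$ with no zero component and $\rho\lambda L\|w^0\|\le\epsilon\|a^0\|$.

Given a sequence $y=(y_k)$ in the closed unit ball of the $c$-space, generate $a^k,b^k,w^k$ by (4.5), using $c^k:=\|a^k\|y_k$. By induction, with $\varphi^k:=\varphi(z^k,w^k)$,

$$\|b^k\|\le\|a^k\|,\qquad \|\varphi^k\|\le3\epsilon\|a^k\|,\qquad \Big|\frac{\|a^{k+1}\|}{\|a^k\|}-q\Big|\le3\epsilon.$$

Let $B_c$ and $\varphi_c^k$ denote the $c$-parts of $B$ and $\varphi^k$, and define

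$$\hat y_k:=B_c^{-1}\big(\|a^{k+1}\|y_{k+1}-\varphi^k_c\big)/\|a^k\|.$$

Then $\|\hat y_k\|\le(q+6\epsilon)\|B_c^{-1}\|_2\le1$, and $\hat y_k$ depends continuously on finitely many $y_j$. By the Schauder–Tychonoff theorem, $y\mapsto\hat y$ has a fixed point in the compact convex product of balls. (If the $c$-space is trivial, this step is unnecessary.)

The fixed point gives an orbit of (4.5) with $z^k\to0$, $w^k=o(\|z^k\|)$ and $\|a^k\|\ge\|z^k\|/2$. By Lemma 4.8, $b^k$ and $c^k$ are $o(\|a^k\|)$, and $\|z^{k+1}\|/\|z^k\|\to q$. Since $q^2>1-\rho$, it follows that $w^k=o(\|z^k\|^2)$.

Because $p(t)>0$, there is $\bar u\in(0,U(t))$ with $\eta(\bar u+1-q^2)<q^2\bar u$. Start NMLS at a sufficiently late point of the orbit; the initial slack is zero. Whenever $u_k\le\bar u$, the full step is rejected, since the right side of (4.6) is $(U(t)+o(1))\Phi_k$. The step $\rho$ is then taken, and (4.7) gives $u_{k+1}\le\bar u$, because the averaging factors are at most $\eta$. Thus NMLS follows the orbit forever. □

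### 4.4. Failure of identification with Barzilai–Borwein steps.

In [17, Remark 3.2], $\lambda^{k+1}$ is the projection onto $[\lambda_m,\lambda_M]$ of one of the quotients [1]

$$\frac{\delta x^\top\delta x}{\delta x^\top\delta g},\qquad \frac{\delta x^\top\delta g}{\delta g^\top\delta g},\qquad\text{where } \delta x:=x^{k+1}-x^k,\quad \delta g:=g(x^{k+1})-g(x^k). \tag{4.9}$$

These quotients see only accepted points. We place a region of high curvature where only rejected points fall, and we make the resulting orbit attracting. The Hessian in the example is discontinuous at the solution. For an open set of slow Barzilai–Borwein runs in a different setting, unconstrained quadratics without a line search, see [9].

**THEOREM 4.10.** *Let $\sigma,\eta,\rho\in(0,1)$, $\epsilon>0$ and $\mu=1$, and fix either formula in (4.9). There is a strongly convex piecewise quadratic $f$ on $\mathbb R^3$ with Lipschitz gradient for which (1.1) has the nondegenerate solution $x^*=(1,1,0)$ and the following holds. For a nonempty open set of pairs $(x^0,\lambda^0)$, and any $\lambda_m\le1/8$ and $\lambda_M\ge1/2$, no step is full, $x^k\to x^*$, $x_3^k>0$ for all $k$, and*

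$$x_3^k/\|x^k-x^*\|^{2+\epsilon}\to\infty.$$

*Proof.* 1) *The function.* Fix $\omega\in(1,2)$ with $(2+\epsilon)\omega>4$. Let $\alpha=\rho^j$, with $j$ large. Put

$$\xi:=\frac{(4-\omega)\omega^2}{512}\,\alpha\quad\text{or}\quad \xi:=\frac{(4-\omega)\omega^3}{4096}\,\alpha^2$$

for the first or second formula, respectively, and let $\vartheta:=\alpha\sqrt\xi$. With $K\ge6$ to be chosen last, define

$$P_c(a,b):=(b-c\vartheta a)_+^2+(-b-c\vartheta a)_+^2,$$

$$F(a,b):=\frac\omega2a^2+\frac{13b^2-10P_{1/2}(a,b)+KP_{1/\rho}(a,b)}{2\alpha},$$

$$f(x):=F(x_1-1,x_2-1)-x_1-x_2+x_3^2/2.$$

The function $F$ is $C^1$ and has finitely many quadratic pieces. On a piece, consider $\alpha$ times its second derivative in a direction $(u,v)$. Each active term of $P_{1/2}$ contributes $-10(\pm v-\vartheta u/2)^2\ge-12v^2-15\vartheta^2u^2$. If both are active, so are both terms of $P_{1/\rho}$, and these contribute at least $12v^2$. The total is at least $(\alpha\omega-30\vartheta^2)u^2+v^2$.

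Hence $F$ is strongly convex for small $\alpha$, with minimum value $F(0,0)=0$. As $g(x^*)=(-1,-1,0)$, the point $x^*$ is the solution and is nondegenerate. Comparison with the case $K=6$ gives

$$\psi(x)-\psi(x^*)\ge\frac{K-6}{2\alpha}P_{1/\rho}(x_1-1,x_2-1). \tag{4.10}$$

2) *Steps of length $\alpha$.* Write $x=(1+a,\,1\pm\vartheta ay,\,\zeta a^2)$, with $a,\zeta>0$ small and $(y,\lambda)$ near $(1,1/4)$. Then

$$\nabla F=a\big(m_1(y),\,\pm\sqrt\xi\,m_2(y)\big),\qquad m_1(y):=\omega+\alpha\xi(5y-\tfrac52),\qquad m_2(y):=3y+5,$$

and $d=(-\lambda\nabla F,-x_3)$. A step of length $\alpha$ reverses the sign $\pm$. With $A:=1-\alpha\lambda m_1(y)$, it gives

$$y'=\frac{\lambda m_2(y)-y}{A},\qquad \zeta'=\frac{1-\alpha}{A^2}\,\zeta,\qquad a'=Aa.$$

The differences in (4.9) are

$$\delta x=-\alpha a\big(\lambda m_1(y),\ \pm\sqrt\xi\,\lambda m_2(y),\ \zeta a\big),\qquad \delta g=-\alpha a\big(D_1,\ \pm\sqrt\xi\,D_2/\alpha,\ \zeta a\big),$$

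where $D_1:=\lambda m_1(y)m_1(y')+5\xi(y-y')$ and $D_2:=m_2(y)+Am_2(y')$.

Cancel $\alpha^2a^2$ in the chosen quotient $\lambda'$. The map $(y,\lambda,\zeta,a)\mapsto(y',\lambda',\zeta',a')$ is then independent of $K$. It extends smoothly, jointly with the parameter $\alpha$, to a neighborhood of $(1,1/4,0,0)$ and $\alpha=0$. At $\alpha=\zeta=a=0$ it reduces to $y'=\lambda m_2(y)-y$ and

$$\frac1{\lambda'}=\omega+(4-\omega)\frac{m_2(y)D_2}{512\lambda}\quad\text{or}\quad\frac1{\lambda'}=\omega+(4-\omega)\frac{D_2^2}{4096\lambda^2}.$$

In both cases $(y,\lambda)=(1,1/4)$ is fixed. With $\chi:=1-\omega/4\in(1/2,3/4)$, the Jacobians in the variables $(y,\log\lambda)$ are

$$\begin{pmatrix}-1/4&2\\-33\chi/64&5\chi/8\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-1/4&2\\-9\chi/32&5\chi/4\end{pmatrix}.$$

Their determinants are $7\chi/8$ and $\chi/4$. Both determinants and both traces lie in $(0,1)$, so the eigenvalues lie inside the unit circle.

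For small $\alpha>0$, the implicit function theorem gives a fixed point $(y_\alpha,\lambda_\alpha,0,0)$ at which these two eigenvalues remain inside the circle. The other two eigenvalues are $A_\alpha=1-\alpha\omega/4+o(\alpha)$ and $(1-\alpha)/A_\alpha^2$. By the choice of $\omega$, for small $\alpha$,

$$\max\{\eta,A_\alpha^{2+\epsilon}\}<1-\alpha<A_\alpha^2<1. \tag{4.11}$$

The fixed point is therefore attracting. It has arbitrarily small forward invariant open neighborhoods $V$ in which all orbits converge to it. We take $\alpha$, and then $V$, so small that the formulas above apply and, throughout $V$,

$$\tfrac18<\lambda<\tfrac12,\qquad |\zeta|<\alpha,\qquad A^2>1-\alpha,\qquad \frac{\lambda m_2(y)-1}{\rho}-y\ge c_0:=\frac{1-\rho}{2\rho}.$$

3) *The line search.* Consider states in $V$ with $a,\zeta>0$. They correspond to an open set of pairs $(x,\lambda)$. There $F=(\omega/2+O(\alpha^2))a^2$, so

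$$\psi(x)-\psi(x+\alpha d)\ge\alpha\lambda\omega^2a^2(1-O(\alpha)),\qquad -\Delta=\lambda\omega^2a^2(1+O(\alpha)).$$

Since $\sigma<1$, the step $\alpha$ satisfies (3.1) if $\alpha$ was chosen small enough.

At any trial step in $[\alpha/\rho,1]$ we have $P_{1/\rho}\ge c_0^2\vartheta^2a^2$. On the other hand, suppose that the first $k$ steps have length $\alpha$. Then $\psi_i-\psi(x^*)\le2a_i^2\le2(1-\alpha)^{i-k}a_k^2$ for $i\le k$, and hence

$$C_k-\psi(x^*)\le\frac{2a_k^2}{1-\eta/(1-\alpha)}.$$

By (4.10), one sufficiently large $K$ makes every trial step in $[\alpha/\rho,1]$ fail, for every $k$. By induction $\alpha_k=\alpha$ for all $k$. Thus $x^k\to x^*$ and $x_3^k=(1-\alpha)^kx_3^0>0$. Finally, $\|x^k-x^*\|=O(a_k)$ and $a_{k+1}/a_k\to A_\alpha$, so (4.11) gives the stated limit. □

## 5. Conclusions.

Backtracking along the shrinkage segment preserves finite identification well beyond the step sizes for which every step is full. Consecutive shortened steps accumulate slack, relative to a stationarity measure, until a full step must be accepted. For convex problems under Condition 4.3, this mechanism succeeds in the worst case exactly when $\lambda_ML<\Lambda$. Under the same condition, $\Lambda$ is also the threshold for constant steps at each solution satisfying Assumption 4.7, with $L$ replaced by the norm of the reduced Hessian. We have not determined the exact worst-case threshold for nonconvex functions, or for convex functions when Condition 4.3 fails. Theorem 4.2 gives a lower bound in both cases.

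## Appendix A. Proof of Lemma 2.1.

*Proof.* 1) The point $x^+$ attains the maximum in **P3**, and its optimality condition is $v\in\partial R(x^+)$. Hence $e\ge0$ and $\Delta=(g+v)^\top d-e=-\lambda\|G\|^2-e$. The maximum value is $-\Delta-\lambda\|G\|^2/2=\lambda LM$. This proves **P1** and **P3**.

2) The convexity of $R$ and the Lipschitz continuity of $g$ give $\psi(x')-\psi(x)\le\alpha\Delta+h^2N$. Since $\alpha\Delta=-2hN-\alpha e$, **P2** follows.

3) For convex $f$, the subgradient inequalities for $f$ at $x$ and for $R$ at $x^+$ give

$$0\ge\psi(x^*)-\psi(x)\ge G^\top(x^*-x)-e.$$

Therefore $\|x'-x^*\|^2\le\|x-x^*\|^2+2\alpha\lambda e+\alpha^2\lambda^2\|G\|^2$, which implies **P4**.

4) Let $F(y):=f(y)+v^\top y$ and $D(y):=R(y)-R(x^+)-v^\top(y-x^+)$. Then $\psi-F-D$ is constant. The function $D$ is convex and nonnegative, with $D(x)=e$ and $D(x^+)=0$. Hence $D(x')\le(1-\alpha)e$, and

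$$R(x')-R(y)\le(1-\alpha)e-v^\top(y-x')\quad\text{for all }y.$$

With $\tilde G:=\nabla F(x')$, these facts and **P3** at $(x',\lambda')$ yield

$$\psi(x)-\psi(x')\ge F(x)-F(x')+\alpha e,\qquad M'\le\frac{\|\tilde G\|^2}{2L}+\frac{(1-\alpha)e}{\lambda'L}. \tag{A.1}$$

Now $\nabla F(x)=G$ and $x'=x-(h/L)G$. A convex function with $L$-Lipschitz gradient satisfies [11, Theorem 2.1.5]

$$F(x)\ge F(x')+\tilde G^\top(x-x')+\frac{\|G-\tilde G\|^2}{2L},\qquad \|G-\tilde G\|^2\le L(G-\tilde G)^\top(x-x').$$

In terms of $Y:=\tilde G-(1-h)G$, these inequalities read

$$2L\big(F(x)-F(x')\big)\ge h(2-h)\|G\|^2+\|Y\|^2,\qquad \|Y\|^2\le h\,G^\top Y. \tag{A.2}$$

The second one shows that $\theta:=\|Y\|^2/(h^2\|G\|^2)$ lies in $[0,1]$. The first one and (A.1) give the first inequality of **P5**.

If $h\ge1$, the second inequality in (A.2) gives

$$\|\tilde G\|^2\le(1-h)^2\|G\|^2+\frac{2-h}{h}\|Y\|^2=\big((1-\theta)(1-h)^2+\theta\big)\|G\|^2.$$

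If $h<1$, write $\tilde G=(1-h)G+h(Y/h)$. The convexity of the squared norm gives

$$\|\tilde G\|^2\le(1-h+h\theta)\|G\|^2=\big((1-\theta)(1-h)+\theta\big)\|G\|^2.$$

Substitution in (A.1) completes the proof of **P5**. □
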